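\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\Var}{Var}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}

\title{The Real Depth of Residual Networks:\\ Ensembles \& the Height of a Random Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Residual Network is often described as a virtual ensemble of shallow networks, since short paths dominate its path expansion. The gates on a short path, however, are set by the entire network. We ask how deep a real ensemble, built from the same layers, must be in order to compute the same output. For networks of large width $n$, with Gaussian weights and arbitrary Batch Normalization scales, we give the exact answer: the least error at depth $k$ is the probability that an explicit random tree is taller than $k$. The lower bound allows adaptive use of the layers and, if each is used a bounded number of times, $o(n^2)$ precomputed bits. For $p$ ReLU layers we then find the real depth up to an additive constant. When the virtual ensemble is concentrated at depth $\frac{\beta}{1+\beta}p$, the real depth is a strictly larger fraction of $p$, and it undergoes a phase transition at $\beta=\pi$, beyond which it is $p-O(1)$. At the standard initialization of Batch Normalization it is $v\log p-\frac{3v}{2(v-1)}\log\log p+O(1)$, where $v\approx2.78$.
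\end{abstract}

\section{Introduction}

The skip connections of Residual Networks~\citep{he} (ResNets) create exponentially many paths from input to output. \citet{veit} observed that the short ones carry most of the gradient, and proposed to view a ResNet as an ensemble of shallow networks. \citet{lw} made this view quantitative. They located the depth at which the virtual ensemble concentrates, showed that it is set by the scale of the weights, and argued that training deepens the ensemble through the scales of Batch Normalization~\citep{bn}.

\citet{lw} also remark that the ensemble is not a real one, because its members depend on each other. Indeed, whether a short path is open is decided by activations to which all earlier layers contribute. This leaves a basic question. \emph{How deep must a real ensemble of the network's layers be, if it is to reproduce the network's output?}

We answer this question for wide networks with Gaussian weights. Once the gates have to be computed, paths are replaced by a branching process, and the optimal error at depth $k$ equals the probability that its height exceeds $k$. The virtual depth marks the peak of the mean profile of this tree. The real depth is set by the deepest leaf. In a deep network the two are far apart, and an ensemble of the virtual depth does essentially no better than the zero function.

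The closest earlier results are constructions. \citet{dherin} expand a ResNet, in powers of the branch scale, into ensembles of increasing order. \citet{song} evaluate all layers in parallel by Jacobi iteration. They prove that the number of rounds never exceeds the depth, and observe that weak connections can make it smaller. We know of no earlier work that determines the optimal depth, or that gives a lower bound for all ensembles. It follows from our results that, in our setting, a Jacobi iteration is optimal up to a factor of two in the error. Newton-type methods that multiply full Jacobians~\citep{danieli} read every weight and are outside the class that we study.

Several known ideas enter the analysis. \citet{balduzzi} and \citet{de} showed that normalization damps the deep branches, and the ReLU constant $\pi/(\pi-1)$ appears in the mean field theory of \citet{yang}. \citet{liang} read the kernel of an activation~\citep{daniely} as the generating function of a branching process, and studied the sizes of its generations. Our lower bound uses Gaussian conditioning, as in \citet{bolthausen} and \citet{simchowitz}. Its conclusion, that iterated posterior means are optimal, has a counterpart for first order methods~\citep{celentano}. Precomputed information is handled by a multi-instance argument from complexity theory~\citep{aaronson,chung}. Finally, we compute heights using the theory of branching random walks~\citep{bramson,abr,hushi,mallein}.

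\section{A recap of \citet{lw}}
\label{sec:recap}

We recall the part of \citet{lw} that we build on. Our symbols are listed in Appendix~\ref{sec:notations}.

The network has $p$ layers of width $n$ and a Gaussian input. With $\mathcal R$ denoting the ReLU, layer $l>1$ computes
\begin{equation}\label{eq:lw}
\mathcal N_l=\mathcal N_{l-1}+\frac{\lambda_l}{\sigma_l}\mathcal R(W_l\mathcal N_{l-1}),
\end{equation}
where $\sigma_l$ is the standard deviation of the branch and $\lambda_l$ is the batch normalization scale. The first layer cannot be skipped. The output is expanded over paths, and the ReLU gates are \emph{modeled as independent random variables}. Under further assumptions on the weights, the loss becomes a mixed spherical spin glass in which paths of length $r$ have weight
\begin{equation}\label{eq:eps}
\epsilon_r\propto\binom{p-1}{r-1}\beta^r ,
\end{equation}
where $\beta$ increases with the global scale of the weights. These weights concentrate around $r=\frac{\beta}{1+\beta}p$, which we call the \emph{virtual depth}. Weights of variance $1/n$, with gates that are open half of the time, give $\beta=1/2$. Training is then argued to increase the scales, and with them the virtual depth.

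We keep this architecture, treat the scales as free parameters, and drop the assumption on the gates. We also restore the subtraction of the mean, which batch normalization performs and Eq.~\ref{eq:lw} omits.

\section{Residual nets and random trees}

Let $x\sim N(0,I_n)$, and let $W_1,\dots,W_p$ be independent $n\times n$ matrices with i.i.d.\ $N(0,1/n)$ entries. We write $|y|=\|y\|_2/\sqrt n$ for $y\in\mathbb R^n$, and $Z$ for a standard Gaussian scalar. Given positive scales $\lambda_l$, put
\[
s_l^2=\lambda_1^2+\dots+\lambda_l^2,\qquad a_l=\lambda_l^2/s_l^2,
\]
so that $a_1=1$. Let $\phi$ be a Lipschitz function with $\E\phi(Z)=0$ and $\E\phi(Z)^2=1$. The normalized activations are $h_0=x$ and
\begin{equation}\label{eq:net}
h_l=\frac1{s_l}\sum_{i=1}^l\lambda_i\,\phi(W_ih_{i-1})=\sqrt{1-a_l}\,h_{l-1}+\sqrt{a_l}\,\phi(W_lh_{l-1}).
\end{equation}
The ReLU network is the case $\phi=(\mathcal R-\frac1{\sqrt{2\pi}})/\sigma$, with $\sigma^2=\frac{\pi-1}{2\pi}$. In this case $\mathcal N_l=s_lh_l$ follows Eq.~\ref{eq:lw} with a centered branch and $\sigma_l=\sigma s_{l-1}$. That is, the batch statistics are frozen at their large width values.

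An ensemble of depth $k$ may use each layer many times, but may chain at most $k$ of them. In order to make the lower bound strong, we charge for nothing else.

\begin{definition}
A \emph{real ensemble} of depth $k$, multiplicity $m\ge1$ and memory $B$ works as follows. Before seeing $x$, it stores $B$ bits that depend arbitrarily on the weights. It then receives $x$ and runs for $k$ rounds. In each round it chooses, for every $l$ simultaneously, at most $m$ vectors $y$, and receives $W_ly$ and $W_l^\top y$. Finally, it outputs $\hat h\in\mathbb R^n$. The choices and the output are arbitrary measurable functions of what has been stored and received so far.
\end{definition}

This covers every combination, linear or not, of the subnetworks that keep at most $k$ layers. It also covers Jacobi iterations, and schemes that first run a distilled student of $B$ bits and then correct it.

Let $\kappa(c)=\E[\phi(Z)\phi(Z')]$, where $Z,Z'$ are jointly standard Gaussian with correlation $c$. Then $\kappa(c)=\sum_{j\ge1}\hat\phi_j^2c^j$, where $\hat\phi_j$ are the normalized Hermite coefficients of $\phi$. Hence $\kappa$ is the generating function of a random integer $K\ge1$, with mean $\chi=\E\phi'(Z)^2$. For the ReLU,
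\begin{equation}\label{eq:relu}
\kappa'(c)=\frac{\P(Z>0,Z'>0)}{\sigma^2}=\frac{\pi-\arccos c}{\pi-1},\qquad\chi=\frac{\pi}{\pi-1}.
\end{equation}

\begin{definition}
The \emph{tree of the network} starts with one particle at level $p$. Independently of the others, a particle at level $l\ge1$ \emph{uses} layer $l$ with probability $a_l$, and is then replaced by a fresh copy of $K$ particles at level $l-1$. Otherwise it \emph{skips} to level $l-1$. The leaves are the particles at level $0$. The depth of a leaf is the number of layers used along its lineage, and the \emph{height} $D$ is the largest depth of a leaf.
\end{definition}

Let $u_k(l)$ be the probability that a tree started at level $l$ has height at most $k$. Then $u_{-1}\equiv0$, $u_k(0)=1$ for $k\ge0$, and conditioning on the first step gives, for $k\ge0$ and $l\ge1$,
\begin{equation}\label{eq:u}
u_k(l)=(1-a_l)u_k(l-1)+a_l\,\kappa(u_{k-1}(l-1))=\sum_{i=1}^l\frac{\lambda_i^2}{s_l^2}\,\kappa(u_{k-1}(i-1)).
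\end{equation}

\begin{theorem}\label{the:main}
Fix $\phi$, $p$, $k$ and the scales, and let $n\to\infty$.
\begin{enumerate}
\item There is a real ensemble of depth $k$, with $m=1$ and $B=0$, for which $|\hat h-h_p|^2\to\P(D>k)$ in probability.
\item Assume $m=o(n)$ and $mB=o(n^2)$. For every $\varepsilon>0$ there is $c>0$ such that, for large $n$, every real ensemble of depth $k$, multiplicity $m$ and memory $B$ satisfies
\[
|\hat h-h_p|^2\ \ge\ \P(D>k)-\varepsilon
\]
with probability at least $1-e^{-cn}$ over the weights and the input.
\end{enumerate}
\end{theorem}

\noindent{\it The proofs are deferred to Appendix~\ref{sec:proofs}.}
\medskip

Since $|h_p|\to1$, an error of $1$ is that of the zero function. Neither condition in item 2 can be dropped: with $m=n$ one round reveals all the weights, and $O(n^2)$ bits store them to any fixed accuracy in operator norm.

The optimal ensemble is explicit. Let $\phi_u(z)=\E\phi(z+\sqrt{1-u}\,Z)$. Put $y_{j,0}=x$ for all $j\ge0$, $y_{0,l}=0$ for $l\ge1$, and
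\begin{equation}\label{eq:opt}
y_{j,l}=\frac1{s_l}\sum_{i=1}^l\lambda_i\,\phi_{u_{j-1}(i-1)}(W_i\,y_{j-1,i-1}),\qquad\hat h=y_{k,p}.
\end{equation}
This is a sum of $p$ weight sharing networks of depth at most $k$, in which each activation is smoothed according to the uncertainty in its input. Without the smoothing, and with $y_{0,l}=(1,\dots,1)$ for $l\ge1$, Eq.~\ref{eq:opt} is a Jacobi iteration. The proof shows that its error tends to $2\,\P(D>k)$.

\begin{definition}
For $0<\varepsilon<1$, the \emph{real depth} of the network is $d_\varepsilon=\min\{k:\P(D>k)\le\varepsilon\}$.
\end{definition}

By Thm.~\ref{the:main}, this is the least depth at which a real ensemble attains a limiting error of at most $\varepsilon$. The virtual ensemble can be read from the same tree. The Jacobian of $h_p$ is the product of the matrices $\sqrt{1-a_l}\,I+\sqrt{a_l}\,A_lW_l$, where $A_l$ is the diagonal matrix of gates. Let $J_r$ be the sum of those terms of the expanded product that contain $r$ weight matrices.

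\begin{lemma}\label{lem:virtual}
The expected number of leaves of depth $r$ is the coefficient of $t^r$ in $\prod_{l=1}^p(1-a_l+\chi a_lt)$. If the gates are replaced by independent copies of $\phi'(Z)$, this number equals $\frac1n\E\|J_r\|_F^2$.
\end{lemma}

When the odds $\chi a_l/(1-a_l)$ take the same value $\beta$ for all $l>1$, this profile has exactly the form of Eq.~\ref{eq:eps}. For the ReLU this is the case $\lambda_l/\sigma_l=\sqrt{2\beta}$, in which one global factor multiplies all residual branches. Our $\beta$ is quadratic in this factor, since we weigh variances where \citet{lw} weigh amplitudes. In both conventions, weights of variance $1/n$ give $\beta=1/2$.

\section{Dynamic behavior of the real depth}

We now follow the real depth as the scales change. Throughout this section the activation is the ReLU, $\varepsilon\in(0,1)$ is fixed and $p\to\infty$. The $O(1)$ terms may depend on $\varepsilon$ and $\beta$.

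\subsection{A global scale}

Let $H(\gamma)=-\gamma\log\gamma-(1-\gamma)\log(1-\gamma)$. The virtual depth is found by maximizing $H(\gamma)+\gamma\log\beta$. The real depth is found from a level crossing of the same function.

\begin{theorem}\label{the:global}
Assume $\chi a_l/(1-a_l)=\beta$ for all $l>1$. Then
\begin{equation}
d_\varepsilon=\begin{cases}
\gamma p-\dfrac{3}{2\theta}\log p+O(1),&\beta<\pi,\\[2ex]
p-\dfrac{\log\log p}{\log(3/2)}+O(1),&\beta=\pi,\\[2ex]
p-O(1),&\beta>\pi,
\end{cases}
\end{equation}
where $\theta=\log\frac{\gamma}{\beta(1-\gamma)}$ and $\gamma$ is the unique solution in $(\frac\beta{1+\beta},1)$ of
\begin{equation}\label{eq:gamma}
H(\gamma)+\gamma\log\beta=\log(1+\beta/\chi).
\end{equation}
Moreover, for $\beta>\pi$ there is $\varepsilon_0>0$ such that $d_\varepsilon=p$ for all $p$ and all $\varepsilon<\varepsilon_0$.
\end{theorem}

The accuracy $\varepsilon$ affects only the $O(1)$ term. The optimal error therefore falls from $0.99$ to $0.01$ within a bounded number of layers, although the virtual ensemble is spread over a band of order $\sqrt p$. Table~\ref{tab:depth} compares the two depths. At $\beta=1/2$, the virtual ensemble is at a third of the network's depth, while a real one needs more than half. Beyond $\beta=\pi$, an accurate ensemble cannot save a single layer, even though the dominant paths at $\beta=\pi$ skip almost a quarter of them.

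\begin{table}[h]
\centering
\caption{Limiting depth as a fraction of $p$.}
\label{tab:depth}
\medskip
\begin{tabular}{lccccc}
$\beta$&$0.1$&$0.5$&$1$&$2$&$\pi$\\ \hline
Virtual&0.09&0.33&0.50&0.67&0.76\\
Real&0.17&0.56&0.79&0.95&1
\end{tabular}
\end{table}

The double logarithm at the critical point is a phenomenon found by \citet{bramson}, with $\log2$ in the denominator. Here the kink of the ReLU gives $K$ an infinite variance, which changes the constant.

\subsection{Batch normalization}

Batch normalization is usually initialized with $\lambda_l=1$. Then $a_l=1/l$, and the profile of Lemma~\ref{lem:virtual} has mean depth $\sum_l\chi/(l-1+\chi)=\chi\log p+O(1)$, where $\chi\approx1.47$. Let $v\approx2.78$ be the unique solution of
\begin{equation}\label{eq:v}
\log(v/\chi)=1-1/v,\qquad v>\chi.
\end{equation}

\begin{theorem}\label{the:bn}
If $\lambda_l=1$ for all $l$, then
\begin{equation}
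d_\varepsilon=v\log p-\frac{3v}{2(v-1)}\log\log p+O(1).
\end{equation}
\end{theorem}

Thm.~\ref{the:bn} confirms, in a literal sense, the claim of \citet{lw} that batch normalization starts the network in a very shallow state. An ensemble of logarithmic depth reproduces its output, although that depth is about $1.9$ times the virtual one.

\subsection{What an increase of the scales can achieve}

\begin{theorem}\label{the:scales}
The real depth is nondecreasing in each $a_l$, and the following hold for every $p$.
\begin{enumerate}
\item For any scales,
\begin{equation}
d_\varepsilon\le v\log\frac{\lambda_1^2+\dots+\lambda_p^2}{\lambda_1^2}+\frac{v}{v-1}\log\frac\chi\varepsilon+1 .
\end{equation}
\item If $\lambda_1=1$ and $\lambda_2=\dots=\lambda_p=\lambda$, then raising $\lambda$ from $1$ to any larger value increases $d_\varepsilon$ by at most one.
\end{enumerate}
\end{theorem}

By Thm.~\ref{the:bn}, the leading constant $v$ in item 1 is optimal. The scales do control the depth, but under batch normalization they do so only through their ratios. A common increase of the residual scales adds at most one layer, and a real depth proportional to $p$ requires an exponentially large ratio.

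\section{Conclusion}

A wide random ResNet can be replaced by a real ensemble whose depth is the height of a branching process, and by no shallower one. The path expansion sees only the mean profile of this process. It therefore underestimates the depth, and misses the transition at which the network becomes fully sequential. Our results concern the last hidden layer of a network with Gaussian weights, with the width sent to infinity before the depth. The lower bound counts uses of the layers, and is not a bound on arbitrary circuits. Whether the same tree describes trained weights remains open.

\begin{thebibliography}{99}\small
\bibitem[Aaronson(2005)]{aaronson} S. Aaronson. Limitations of quantum advice and one-way communication. \emph{Theory of Computing}, 1, 2005.
\bibitem[Addario-Berry \& Reed(2009)]{abr} L. Addario-Berry and B. Reed. Minima in branching random walks. \emph{Ann. Probab.}, 37, 2009.
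\bibitem[Balduzzi et al.(2017)]{balduzzi} D. Balduzzi, M. Frean, L. Leary, J. P. Lewis, K. W.-D. Ma, and B. McWilliams. The shattered gradients problem: If resnets are the answer, then what is the question? \emph{ICML}, 2017.
\bibitem[Bolthausen(2014)]{bolthausen} E. Bolthausen. An iterative construction of solutions of the TAP equations for the Sherrington--Kirkpatrick model. \emph{Comm. Math. Phys.}, 325, 2014.
\bibitem[Bramson(1978)]{bramson} M. Bramson. Minimal displacement of branching random walk. \emph{Z. Wahrsch. Verw. Gebiete}, 45, 1978.
\bibitem[Celentano et al.(2020)]{celentano} M. Celentano, A. Montanari, and Y. Wu. The estimation error of general first order methods. \emph{COLT}, 2020.
\bibitem[Chung et al.(2020)]{chung} K.-M. Chung, S. Guo, Q. Liu, and L. Qian. Tight quantum time-space tradeoffs for function inversion. \emph{FOCS}, 2020.
\bibitem[Danieli et al.(2023)]{danieli} F. Danieli et al. DeepPCR: Parallelizing sequential operations in neural networks. arXiv:2309.16318, 2023.
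\bibitem[Daniely et al.(2016)]{daniely} A. Daniely, R. Frostig, and Y. Singer. Toward deeper understanding of neural networks: The power of initialization and a dual view on expressivity. \emph{NeurIPS}, 2016.
\bibitem[De \& Smith(2020)]{de} S. De and S. L. Smith. Batch normalization biases residual blocks towards the identity function in deep networks. \emph{NeurIPS}, 2020.
\bibitem[Devroye(1986)]{devroye} L. Devroye. A note on the height of binary search trees. \emph{J. ACM}, 33, 1986.
\bibitem[Dherin \& Munn(2025)]{dherin} B. Dherin and M. Munn. On residual network depth. arXiv:2510.03470, 2025.
\bibitem[He et al.(2016)]{he} K. He, X. Zhang, S. Ren, and J. Sun. Deep residual learning for image recognition. \emph{CVPR}, 2016.
\bibitem[Hu \& Shi(2009)]{hushi} Y. Hu and Z. Shi. Minimal position and critical martingale convergence in branching random walks, and directed polymers on disordered trees. \emph{Ann. Probab.}, 37, 2009.
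\bibitem[Ioffe \& Szegedy(2015)]{bn} S. Ioffe and C. Szegedy. Batch normalization: Accelerating deep network training by reducing internal covariate shift. \emph{ICML}, 2015.
\bibitem[Liang \& Tran-Bach(2022)]{liang} T. Liang and H. Tran-Bach. Mehler's formula, branching process, and compositional kernels of deep neural networks. \emph{J. Amer. Statist. Assoc.}, 117, 2022.
\bibitem[Littwin \& Wolf(2016)]{lw} E. Littwin and L. Wolf. The loss surface of residual networks: Ensembles and the role of batch normalization. arXiv:1611.02525, 2016.
\bibitem[Mallein(2016)]{mallein} B. Mallein. Asymptotic of the maximal displacement in a branching random walk. \emph{Graduate J. Math.}, 1, 2016. arXiv:1605.08292.
\bibitem[Simchowitz et al.(2018)]{simchowitz} M. Simchowitz, A. El Alaoui, and B. Recht. Tight query complexity lower bounds for PCA via finite sample deformed Wigner law. \emph{STOC}, 2018.
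\bibitem[Song et al.(2021)]{song} Y. Song, C. Meng, R. Liao, and S. Ermon. Accelerating feedforward computation via parallel nonlinear equation solving. \emph{ICML}, 2021.
\bibitem[Veit et al.(2016)]{veit} A. Veit, M. Wilber, and S. Belongie. Residual networks behave like ensembles of relatively shallow networks. \emph{NeurIPS}, 2016.
\bibitem[Yang et al.(2019)]{yang} G. Yang, J. Pennington, V. Rao, J. Sohl-Dickstein, and S. S. Schoenholz. A mean field theory of batch normalization. \emph{ICLR}, 2019.
\end{thebibliography}

\appendix

\section{Summary of notations}
\label{sec:notations}

\begin{center}
\begin{tabular}{ll}
{\bf SYMBOL}&{\bf DESCRIPTION}\\ \hline
$n,\ p$&Width and depth of the network\\
$|y|,\ \|W\|$&Normalized norm $\|y\|_2/\sqrt n$, and operator norm\\
$h_l$&Normalized output of layer $l$\\
$\lambda_l,\ s_l^2,\ a_l$&Scale of layer $l$, the sum $\sum_{i\le l}\lambda_i^2$, and the ratio $\lambda_l^2/s_l^2$\\
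$\phi,\ \kappa$&Normalized activation and its kernel\\
$K,\ \chi$&Offspring number, with generating function $\kappa$, and its mean\\
$k,\ m,\ B$&Depth, multiplicity and memory of a real ensemble\\
$D,\ u_k(l)$&Height of the tree, and its distribution function from level $l$\\
$d_\varepsilon$&Real depth at error $\varepsilon$\\
$\beta$&Common value of $\chi a_l/(1-a_l)$ under a global scale\\
$\gamma,\ v$&Solutions of Eq.~\ref{eq:gamma} and Eq.~\ref{eq:v}
\end{tabular}
\end{center}

\section{Proofs}
\label{sec:proofs}

\begin{proof}[Proof of Thm.~\ref{the:main}, item 1]
Round $j$ of Eq.~\ref{eq:opt} applies each $W_i$ to one vector. We show by induction on $l$ that, in probability and for all $j\le k$,
\[
|h_l|^2\to1,\qquad|y_{j,l}|^2\to u_j(l),\qquad\tfrac1n\,y_{j,l}^\top h_l\to u_j(l).
\]
The claims on $y_{j,l}$ are immediate if $l=0$ or $j=0$. Otherwise, put $u=u_{j-1}(l-1)$, so that
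\[
y_{j,l}=\sqrt{1-a_l}\,y_{j,l-1}+\sqrt{a_l}\,\phi_u(W_ly_{j-1,l-1}).
\]
Condition on $x,W_1,\dots,W_{l-1}$, which determine all vectors with index $l-1$. The coordinates of $(W_ly_{j-1,l-1},W_lh_{l-1})$ are then i.i.d.\ centered Gaussian pairs. Their covariance converges to that of $(G,G+\sqrt{1-u}\,Z)$, where $G\sim N(0,u)$ is independent of $Z$. The variables $\phi_u(G)$ and $\phi(G+\sqrt{1-u}\,Z)$ have mean zero, second moments $\kappa(u)$ and $1$, and mixed moment $\kappa(u)$. By Chebyshev's inequality, the normalized inner products of the two new branch vectors converge to these moments, and their normalized inner products with $h_{l-1}$ and $y_{j,l-1}$ converge to zero. Eq.~\ref{eq:u} completes the induction. Hence $|y_{k,p}-h_p|^2\to1-u_k(p)=\P(D>k)$.

For the Jacobi iteration, the mean of the coordinates of $h_l$ tends to zero, which settles $j=0$. The same induction, now with standard Gaussian pairs of correlation $u$, gives $|y_{j,l}|^2\to1$ and $\frac1ny_{j,l}^\top h_l\to u_j(l)$. The error tends to $2-2u_k(p)$.
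\end{proof}

The lower bound requires three lemmas. We use the standard estimate $\P(\|W_l\|>3)\le e^{-n/2}$.

A \emph{state} is a list $(P_l,M_l)_{l\le p}$, where $P_l$ is an orthogonal projection and $P_l^\perp M_lP_l^\perp=0$. In particular, $\operatorname{rank}M_l\le2\operatorname{rank}P_l$. The weights \emph{follow} the state if they are distributed as $M_l+P_l^\perp\tilde W_lP_l^\perp$, where the $\tilde W_l$ are independent with i.i.d.\ $N(0,1/n)$ entries. The original weights follow the zero state.

\begin{lemma}\label{lem:cond}
Let the weights follow a state, and query them adaptively finitely many times, possibly using independent randomness. Enlarge the range of $P_l$ by the vectors sent to layer $l$, and put $M_l=W_l-P_l^\perp W_lP_l^\perp$. Then the new state is determined by the transcript, and conditionally on the transcript the weights follow it.
\end{lemma}

\begin{proof}
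By induction it suffices to treat one query, which is fixed given the past. Suppose that it enlarges $P_l$ to $Q$. Given the past, knowing the answer is equivalent to knowing $W_lQ$ and $QW_l$, that is, to knowing $W_l-Q^\perp W_lQ^\perp$. The map $G\mapsto Q^\perp GQ^\perp$ is an orthogonal projection for the Frobenius inner product. Hence $Q^\perp W_lQ^\perp=Q^\perp\tilde W_lQ^\perp$ is independent of the answer and of the other layers.
\end{proof}

For sequences of random scalars or vectors, write $X\approx Y$ if $\P(|X-Y|>\delta)$ decays exponentially in $n$ for every $\delta>0$. Write $X\lesssim Y$ if $(X-Y)_+\approx0$. A quantity is \emph{bounded} if its size exceeds some constant only with exponentially small probability. The relation $\approx$ is preserved by finite sums, by uniformly continuous maps and by bounded factors. A random orthogonal projection is \emph{small} if its rank is at most a deterministic $o(n)$.

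\begin{lemma}\label{lem:conc}
Let $g_1,\dots,g_l$ be i.i.d.\ $N(0,I_n)$ and independent of a $\sigma$-field $\F$. Let $y$ have coordinates $y_\alpha=f_\alpha(g_{1,\alpha},\dots,g_{l,\alpha})$, where the functions $f_\alpha$ are $\F$-measurable and $L$-Lipschitz for a constant $L$. Put $\bar y=\E[y\mid\F]$ and $V=\frac1n\sum_\alpha\Var(y_\alpha\mid\F)$. Then $|y|\approx(|\bar y|^2+V)^{1/2}$, and $\Pi(y-\bar y)\approx0$ for every small $\F$-measurable projection $\Pi$.
\end{lemma}

\begin{proof}
Given $\F$, both $|y|$ and $|\Pi(y-\bar y)|$ are $L/\sqrt n$-Lipschitz functions of the Gaussians. By Gaussian concentration, each is $\approx$ the square root of its conditional second moment. For $|y|$ this moment is $|\bar y|^2+V$. For $|\Pi(y-\bar y)|$ it is at most $L^2\operatorname{rank}(\Pi)/n$, since the $y_\alpha$ are conditionally independent with variances at most $L^2$.
\end{proof}

\begin{lemma}\label{lem:one}
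Let $r_n=o(n)$, $m=o(n)$ and $\varepsilon>0$. There is $c>0$ such that the following holds for large $n$. If the weights follow a state with $\operatorname{rank}P_l\le r_n$ and $\|M_l\|\le6$ for all $l$, and $x$ is independent of them, then every real ensemble of depth $k$, multiplicity $m$ and memory $0$ satisfies
\[
\P\big(|\hat h-h_p|^2<1-u_k(p)-\varepsilon\big)\le e^{-cn}.
\]
\end{lemma}

\begin{proof}
It suffices to prove exponential decay along an arbitrary sequence of states and ensembles, since we may choose one that attains half of the supremum of this probability for each $n$.

Let $\F_{-1}$ be trivial, and for $j\ge0$ let $\F_j$ be generated by $x$ and the answers of the first $j$ rounds. Let $(P_{l,j},M_{l,j})$ be the corresponding states, which for $j=-1,0$ equal the initial one. The projections $P_{l,j}$, and the projections onto the row spaces of $M_{l,j}$, are small. The quantities $\|W_l\|$, $\|M_{l,j}\|\le2\|W_l\|$ and $|h_l|$ are bounded. The vectors of a round are chosen before its answers arrive, so
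\begin{equation}\label{eq:pred}
P_{l,j}\text{ is $\F_{j-1}$-measurable for }j\ge0 .
\end{equation}
We prove by induction on $j=-1,\dots,k$ that
\begin{equation}\label{eq:claim}
|\Pi h_l|^2\lesssim u_j(l)\quad\text{for all $0\le l\le p$ and every small $\F_j$-measurable projection $\Pi$.}
\end{equation}

\emph{Step 1: fresh noise.} Fix $j$. By Lemma~\ref{lem:cond}, on an enlarged probability space we have $W_l=M_{l,j}+P_{l,j}^\perp\tilde W_lP_{l,j}^\perp$, with Gaussian matrices $\tilde W_l$ that are independent of each other and of $(\F_j,x)$. The vector $h_{l-1}$ is determined by $\F_j$, $x$ and $\tilde W_1,\dots,\tilde W_{l-1}$. Therefore $\tilde W_lP_{l,j}^\perp h_{l-1}=|P_{l,j}^\perp h_{l-1}|\,g_l$, where $g_1,\dots,g_p$ are i.i.d.\ $N(0,I_n)$ and independent of $(\F_j,x)$. Since $P_{l,j}g_l\approx0$ by Lemma~\ref{lem:conc},
\begin{equation}\label{eq:fresh}
z_l:=W_lh_{l-1}\approx M_{l,j}h_{l-1}+|P_{l,j}^\perp h_{l-1}|\,g_l .
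\end{equation}

\emph{Step 2: the case $j=-1$.} We show by induction on $l$ that $|h_l|\approx1$, and that $\Pi h_l\approx0$ for every small deterministic $\Pi$. For $h_0=x$ this is Lemma~\ref{lem:conc}. If it holds below $l$, then $M_{i,-1}h_{i-1}\approx0$ and $P_{i,-1}h_{i-1}\approx0$ for $i\le l$, and Eq.~\ref{eq:fresh} gives $z_i\approx g_i$. Thus $h_l\approx s_l^{-1}\sum_{i\le l}\lambda_i\phi(g_i)$, and Lemma~\ref{lem:conc} applies with $\bar y=0$ and $V=1$. This proves Eq.~\ref{eq:claim} for $j=-1$. Using Hoeffding's inequality, we also obtain two facts that do not involve $j$:
\begin{equation}\label{eq:marg}
|h_l|\approx1,\qquad\frac1n\sum_\alpha e^{\mathrm itz_{l,\alpha}}\approx e^{-t^2/2}\quad\text{for every }t\in\mathbb R .
\end{equation}

\emph{Step 3: the part that is known after $j\ge0$ rounds.} We construct $\F_j$-measurable vectors $\bar y_l$ such that $\Pi(h_l-\bar y_l)\approx0$ for every small $\F_j$-measurable $\Pi$. Take $\bar y_0=x$. Given $\bar y_0,\dots,\bar y_{l-1}$, define for $i\le l$ the $\F_j$-measurable quantities
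\[
\mu_i=M_{i,j}\,\bar y_{i-1},\qquad\tau_i=\big(1-|P_{i,j}\,\bar y_{i-1}|^2\big)_+^{1/2}.
\]
Then $M_{i,j}h_{i-1}\approx\mu_i$ and, since $|h_{i-1}|\approx1$, also $|P_{i,j}^\perp h_{i-1}|\approx\tau_i$. By Eq.~\ref{eq:fresh},
\[
z_i\approx\mu_i+\tau_ig_i,\qquad h_l\approx y_l:=\frac1{s_l}\sum_{i\le l}\lambda_i\,\phi(\mu_i+\tau_ig_i).
\]
By Lemma~\ref{lem:conc}, $\bar y_l=\E[y_l\mid\F_j]$ has the required property. The same lemma and $|h_l|\approx1$ give
\begin{equation}\label{eq:known}
|\bar y_l|^2\approx\sum_{i\le l}\frac{\lambda_i^2}{s_l^2}\big(1-V(\nu_i,\tau_i)\big),\qquad V(\nu,\tau):=\int\Var\phi(w+\tau Z)\,d\nu(w),
\end{equation}
where $\nu_i$ is the empirical law of the coordinates of $\mu_i$.

\emph{Step 4: the known part is Gaussian.} We claim that $1-V(\nu_i,\tau_i)\approx\kappa(1-\tau_i^2)$, however the ensemble chose its vectors. With $\hat\nu$ denoting the characteristic function, put
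\[
F_t(\nu,\tau)=\big|\hat\nu(t)e^{-\tau^2t^2/2}-e^{-t^2/2}\big|,\qquad G(\nu,\tau)=\big|1-V(\nu,\tau)-\kappa(1-\tau^2)\big| .
\]
Hoeffding's inequality given $\F_j$, together with $z_i\approx\mu_i+\tau_ig_i$ and Eq.~\ref{eq:marg}, shows that $F_t(\nu_i,\tau_i)\approx0$ for each $t$. Since $|\mu_i|$ is bounded, we may restrict attention to pairs $(\nu,\tau)$ in which $\tau\in[0,1]$ and the second moment of $\nu$ is at most a fixed constant. This set is compact in the weak topology. The functions $F_t$ are continuous on it. So is $G$, because the standard deviation of $\phi(w+\tau Z)$ is a bounded Lipschitz function of $(w,\tau)$.

If all the $F_t$ vanish at $(\nu,\tau)$, then $\nu=N(0,1-\tau^2)$, and $G(\nu,\tau)=0$ by the definition of $\kappa$. Hence, for $\delta>0$, the compact set $\{G\ge\delta\}$ is covered by finitely many open sets $\{F_t>\eta\}$ with $\eta>0$. Each of them contains $(\nu_i,\tau_i)$ with exponentially small probability, which proves the claim.

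\emph{Step 5: closing the induction.} By Eq.~\ref{eq:pred} and by Eq.~\ref{eq:claim} for $j-1$,
\[
1-\tau_i^2\le|P_{i,j}\,\bar y_{i-1}|^2\approx|P_{i,j}h_{i-1}|^2\lesssim u_{j-1}(i-1).
\]
The function $\kappa$ is continuous and increasing on $[0,1]$. For $l\ge1$, Steps 3 and 4 and Eq.~\ref{eq:u} therefore give
\[
|\Pi h_l|^2\lesssim|\bar y_l|^2\lesssim\sum_{i\le l}\frac{\lambda_i^2}{s_l^2}\,\kappa(u_{j-1}(i-1))=u_j(l).
\]
For $l=0$ we have $|\Pi x|^2\lesssim1=u_j(0)$. This proves Eq.~\ref{eq:claim}.

Finally, let $\Pi$ project onto the span of $\hat h$, which is $\F_k$-measurable. Then $|\hat h-h_p|^2\ge|h_p|^2-|\Pi h_p|^2\gtrsim1-u_k(p)$.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{the:main}, item 2]
Let $T=\max(1,\lceil\sqrt{B/m}\,\rceil)$ and $r_n=T(km+1)$. Since $Tm\le\sqrt{mB}+m$ and $B/T\le\sqrt{mB}$, both $r_n$ and $B/T$ are $o(n)$. Let $c$ be given by Lemma~\ref{lem:one}. Call a run \emph{successful} if its error is below $\P(D>k)-\varepsilon$. For a fixed string $\omega\in\{0,1\}^B$, let $q_\omega(W)$ be the probability of success over $x$ when the memory is set to $\omega$.

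Fix $\omega$, and process $T$ independent inputs one after the other. On each input, run the ensemble with the string $\omega$, and then perform the exact forward pass, which takes one more query per layer. The transcript thus determines which runs have succeeded. By Lemma~\ref{lem:cond}, before each input the weights conditionally follow a state of rank at most $r_n$. If this state has $\max_l\|M_l\|\le6$, then Lemma~\ref{lem:one} bounds the conditional probability of the next success by $e^{-cn}$. Hence the probability that all $T$ states obey this bound and all $T$ runs succeed is at most $e^{-cnT}$. On the event $\mathcal E=\{\max_l\|W_l\|\le3\}$ all the states obey the bound, so
\[
\E[\mathbf 1_{\mathcal E}\,q_\omega(W)^T]\le e^{-cnT}.
\]
Now let $\omega(W)$ be the string that is actually stored. By Jensen's inequality,
\[
\E[\mathbf 1_{\mathcal E}\,q_{\omega(W)}(W)]\le\Big(\sum_\omega\E[\mathbf 1_{\mathcal E}\,q_\omega(W)^T]\Big)^{1/T}\le2^{B/T}e^{-cn}=e^{-cn+o(n)}.
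\]
Adding $\P(\mathcal E^c)\le pe^{-n/2}$ and decreasing $c$ gives the result.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:virtual}]
Give each particle the weight $t^r$, where $r$ is the number of layers that its lineage has used. Passing level $l$ multiplies the expected total weight by $1-a_l+\chi a_lt$, which proves the first claim. With independent gates, the terms of the Jacobian that use different sets of layers are orthogonal in expectation, by the symmetries $W_l\mapsto-W_l$. Each factor $A_lW_l$ multiplies the expected squared Frobenius norm by $\chi$. Summing over the sets of size $r$ gives the same coefficient.
\end{proof}

In the next two proofs we use the following special case of a published result.

\begin{lemma}[{\citealp[Theorem 1.1 and Lemma 4.2]{mallein}}]\label{lem:brw}
Consider a branching random walk started at $0$, whose number of children $K'\ge1$ satisfies $\E K'>1$ and $\E[K'\log^2K']<\infty$. Assume that the displacements $\xi_1,\dots,\xi_{K'}$ of the children, which may be dependent, are bounded above by a constant, and that $\E\sum_ie^{\xi_i}=1$ and $\E\sum_i\xi_ie^{\xi_i}=0$. Let $\xi^*_t$ be the largest position in generation $t$. Then $\xi_t^*+\frac32\log t$ is tight, and there is a constant $C$ such that $\P(\xi_t^*+\frac32\log t\ge y)\le C(1+y)e^{-y}$ for all $t\ge1$ and $y\ge0$.
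\end{lemma}

For the ReLU, Eq.~\ref{eq:relu} and the power series of the arcsine give $\P(K=j)=O(j^{-5/2})$. Hence $\E[K\log^2K]<\infty$.

\begin{proof}[Proof of Thm.~\ref{the:global}]
We have $a_l=a:=\beta/(\chi+\beta)$ for $l>1$, and $a\chi-1$ has the sign of $\beta-\pi$. Let $X_t$ be the least number of skips made by a lineage in $t$ such layers. The first layer is always used, so $D=p-X_{p-1}$.

\emph{The case $\beta<\pi$.} On $[\frac\beta{1+\beta},1]$, the left side of Eq.~\ref{eq:gamma} decreases strictly from $\log(1+\beta)$ to $\log\beta$. The right side lies strictly between these values. Thus $\gamma$ is well defined and $\theta>0$. Displace a particle by $-\theta\gamma$ when it skips a layer, and displace its children by $\theta(1-\gamma)$ when it uses one. Since $1-a=(1+\beta/\chi)^{-1}$, Eq.~\ref{eq:gamma} gives
\[
(1-a)e^{-\theta\gamma}=1-\gamma,\qquad a\chi\,e^{\theta(1-\gamma)}=\gamma .
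\]
These identities yield the two normalizations in Lemma~\ref{lem:brw}. Hence $\theta((1-\gamma)t-X_t)+\frac32\log t$ is tight, and so is $D-\gamma p+\frac3{2\theta}\log p$.

For the other cases, put $f_j(t)=\P(X_t\le j)$ and $\bar\kappa(w)=1-\kappa(1-w)$. Then $f_{-1}\equiv0$, each $f_j$ is nonincreasing in $t$, and for $j\ge0$
\begin{equation}\label{eq:f}
f_j(0)=1,\qquad f_j(t+1)=(1-a)f_{j-1}(t)+a\,\bar\kappa(f_j(t)).
\end{equation}

\emph{The case $\beta>\pi$.} The increasing map $a\bar\kappa$ has slope $a\chi>1$ at zero, so $a\bar\kappa(\varepsilon_0)\ge\varepsilon_0$ for some $\varepsilon_0>0$. Hence $\P(D=p)=f_0(p-1)\ge\varepsilon_0$ for all $p$, which is the last claim of the theorem. The limits $f_j(\infty)$ increase with $j$ to some $f\ge\varepsilon_0$, and Eq.~\ref{eq:f} gives $\bar\kappa(f)=f$. As $\bar\kappa$ is strictly concave and fixes $0$ and $1$, we get $f=1$. Thus $X_t$ is tight.

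\emph{The case $\beta=\pi$.} Now $a=1/\chi=1-1/\pi$. By Eq.~\ref{eq:relu}, Eq.~\ref{eq:f} becomes
\begin{equation}\label{eq:crit}
\pi\big(f_j(t)-f_j(t+1)\big)=\Omega(f_j(t))-f_{j-1}(t),\qquad\Omega(w):=\int_0^w\arccos(1-s)\,ds .
\end{equation}
The function $\Omega$ is increasing and strictly convex, and fixes $0$ and $1$. From $\sqrt{2s}\le\arccos(1-s)\le\frac\pi2\sqrt s$ we get $0.9\,w^{3/2}\le\Omega(w)\le\frac\pi3w^{3/2}$ on $[0,1]$.

We first bound $X_t$ from above. We have $a\bar\kappa(w)\ge w-\frac13w^{3/2}$, and $s^{-2}-\frac13s^{-3}\ge(s+1)^{-2}$ for $s\ge1$. By induction, $f_0(t)\ge(t+1)^{-2}$. The left side of Eq.~\ref{eq:crit} is nonnegative, so $f_{j-1}(t)\le\Omega(f_j(t))$. Consequently, if $f_j(t)\le1-\delta$, then
\[
(t+1)^{-2}\le\Omega^{\circ j}(1-\delta)\le\exp\big(-c_\delta(3/2)^j\big)
\]
for some $c_\delta>0$. The last inequality holds because the iterates decrease to zero and $\Omega(w)\le\frac\pi3w^{3/2}$. It follows that $j\le\log_{3/2}\log t+O_\delta(1)$.

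For the bound from below, let $b=\lceil\sqrt t\,\rceil$ and $w_j=f_j((j+1)b)$, with $w_{-1}=0$. Summing Eq.~\ref{eq:crit} over the times $jb,\dots,(j+1)b-1$ and using monotonicity gives $\Omega(w_j)\le w_{j-1}+\pi/b$. Hence $w_j\le3\max(w_{j-1},1/b)^{2/3}$, and by induction $w_j\le27\,b^{-(2/3)^{j+1}}$. If $t$ is large and $0\le j\le\log_{3/2}\log t-\Delta$ with $\Delta\ge0$, then $(j+1)b\le t$, and so
\[
f_j(t)\le w_j\le27\exp\big(-\tfrac13(3/2)^\Delta\big).
\]
The two bounds show that $X_t-\log_{3/2}\log t$ is tight.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{the:bn}]
We couple the tree to a branching random walk, in the manner of \citet{devroye}. Since $a_l=1/l$, the next layer used by a particle at level $l\ge1$ is uniform on $\{1,\dots,l\}$. Its $K$ children therefore start at level $\lfloor le^{-E}\rfloor$, where $E$ is a standard exponential variable. Apply the same rule at level $0$, so that the tree continues forever, and displace all $K$ children by $E$.

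Along a lineage, let $S_j$ and $\ell_j$ be the position and the starting level in generation $j$, so that $S_0=0$ and $\ell_0=p$. Then $D>k$ if and only if $\ell_k>0$ for some lineage. Each rounding loses less than one, which gives, for $k\ge1$,
\begin{equation}\label{eq:round}
p-\sum_{j=1}^ke^{S_j}\ <\ e^{S_k}\ell_k\ \le\ p .
\end{equation}

Let $S_k^*$ be the least position in generation $k$, and put $b_k=\frac kv+\frac3{2(v-1)}\log k$. By Eq.~\ref{eq:v}, the displacement $\xi=(v-1)(\frac1v-E)$ satisfies $\chi\,\E e^\xi=1$ and $\E[\xi e^\xi]=0$. Lemma~\ref{lem:brw} shows that $S_k^*-b_k$ is tight, and that for some $C,c>0$
\begin{equation}\label{eq:tail}
\P(S_k^*\le b_k-y)\le Ce^{-cy}\qquad\text{for all }k\ge1,\ y\in\mathbb R .
\end{equation}
Fix $\delta>0$, and choose $\Delta$ such that $\P(|S_k^*-b_k|>\Delta)\le\delta$ for all $k$. If $b_k>\log p+\Delta$, then the upper bound in Eq.~\ref{eq:round} gives $\P(D>k)\le\delta$.

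For the converse we must control the rounding. Put $q=(1-e^{-1/(4v)})^2$ and $\eta=q/(e\chi)$. For $1\le i\le k$, let $\mathcal E_i$ be the event that some lineage has $S_k\le b_k+\Delta$ and $S_k-S_{k-i}\le\eta i$. Condition on generation $k-i$, and let $N$ be the number of its members with position at most $b_k+\Delta$. A sum of $i$ standard exponentials is at most $\eta i$ with probability at most $(\eta i)^i/i!\le(e\eta)^i$. By a first moment bound, $\mathcal E_i$ has conditional probability at most $\min(1,Nq^i)$.

On the other hand, follow first children from each of these $N$ members for $2i$ generations. With probability $q^i$, independently for each member, all $2i$ steps are at most $1/(4v)$. Since $1-(1-q^i)^N\ge\frac12\min(1,Nq^i)$,
\[
\P(\mathcal E_i)\le2\,\P\Big(S^*_{k+i}\le b_k+\Delta+\frac i{2v}\Big)\le2C\exp\Big(c\Delta-\frac{ci}{2v}\Big),
\]
where we used $b_{k+i}\ge b_k+i/v$ and Eq.~\ref{eq:tail}. Choose $i_0$, independent of $k$, such that the sum of these bounds over $i\ge i_0$ is at most $\delta$. With probability at least $1-2\delta$, a lineage attaining $S_k^*$ then satisfies
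\[
\sum_{j=1}^ke^{S_j}\le e^{b_k+\Delta}\Big(i_0+\sum_{i\ge i_0}e^{-\eta i}\Big)=:e^{b_k+\Delta'} .
\]
If $b_k\le\log p-\Delta'$, the lower bound in Eq.~\ref{eq:round} now gives $\P(D>k)\ge1-2\delta$. Taking $\delta<\min(\varepsilon,\frac{1-\varepsilon}2)$, we conclude that $b_{d_\varepsilon}=\log p+O(1)$. Solving for $d_\varepsilon$ proves the theorem.
\end{proof}

\begin{proof}[Proof of Thm.~\ref{the:scales}]
Since $K\ge1$, we have $\kappa(u_{k-1}(l-1))\le u_{k-1}(l-1)\le u_k(l-1)$. By Eq.~\ref{eq:u} and induction, $u_k(l)$ is therefore nonincreasing in $l$ and in each $a_i$. This proves the monotonicity.

1. Let $t=v/\chi>1$, so that $\log t=(v-1)/v$. We have $1+a(v-1)\le(1-a)^{-(v-1)}$ for $0\le a<1$, and $\prod_{l>1}(1-a_l)=\lambda_1^2/s_p^2$. By Markov's inequality and Lemma~\ref{lem:virtual},
\[
\P(D>k)\le t^{-k-1}\,v\prod_{l=2}^p\big(1+a_l(v-1)\big)\le\chi\exp\Big(-\frac{v-1}v\Big(k-v\log\frac{s_p^2}{\lambda_1^2}\Big)\Big).
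\]
The least integer $k$ for which the right side is at most $\varepsilon$ obeys the stated bound.

2. For $l>1$ we have $a_l=\lambda^2/(1+(l-1)\lambda^2)\le1/(l-1)$. With these larger values, the tree is that of $p-1$ layers with unit scales, followed by one layer that is always used. By the monotonicity in $a_l$ and in $l$, the real depth is at most one more than that of $p$ layers with unit scales.
\end{proof}

\end{document}
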